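# Large deviation-based tuning of MALA with limited information on the target: a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milinanni (2024) proposed to tune Metropolis-Hastings algorithms by maximizing the infimum of the large deviation rate function outside a Lévy-Prohorov ball around the target. The long-term aim is to pre-calibrate algorithms such as MALA from limited information on the target.

We determine how well this can be done for MALA with a fixed step size. We consider smooth, strongly log-concave targets on $\mathbb R^d$, with a fixed bound $\kappa>1$ on the condition number, a fixed radius, and $d$ large. Any scheme that uses at most $d^{d/3}$ evaluations of the target or samples from it misses the optimal rate by a factor of order $\sqrt{d/\log d}$, on some target and with probability at least $1/3$. This is sharp: a step size chosen without looking at the target loses no more. We also show that, on every such target, even perfectly tuned MALA has rate $O(\sqrt{\log d/d})$.

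## 1 Introduction

The efficiency of a Metropolis-Hastings (MH) algorithm depends on the hyperparameters of its proposal. The standard example is the step size $h$ of the Metropolis-adjusted Langevin algorithm (MALA). Small steps explore the target slowly, and large steps are rejected.

Large deviation theory offers one criterion for this choice. It has been used to study parallel tempering (Dupuis et al., 2012) and the zig-zag sampler (Bierkens et al., 2021). Milinanni and Nyquist (2024a,b) established large deviation principles for the empirical measures of MH chains. On this basis, Milinanni (2024) proposed to maximize
$$\Gamma=\inf\{I(\mu):\operatorname{dist}_{LP}(\mu,\pi)\ge\varepsilon\},$$
where $I$ is the rate function and $\pi$ is the target. That paper gives an exact tuning scheme and two cheaper approximations. It names MALA as a next application, and pre-calibration from limited information on $\pi$ as the final objective.

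The goal of the present paper is to find the limit of this program for MALA. We consider targets $\pi\propto e^{-V}$ with $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$, where $\kappa>1$ and $\varepsilon$ are fixed and $d$ is large. A scheme may evaluate $V$ and all its derivatives, and draw exact samples from $\pi$, up to $d^{d/3}$ times. Our main result, Theorem 10, says that the best fraction of the optimal rate that a scheme can guarantee is of order $\sqrt{\log d/d}$. The step size $\log d/(\kappa d)$ already guarantees this fraction. All these queries therefore improve the guarantee by at most a constant factor.

The proof rests on three results for this class of targets.

- On every target, the optimal rate of MALA lies between the orders $\log d/d$ and $\sqrt{\log d/d}$. Both ends are attained (Corollary 1 and Section 6).
- For $1/d\le h\le c_0/\sqrt{d\log d}$, the rate is comparable to the smaller of $h$ and the worst-case acceptance probability, up to an additive error $d^{-10}$ (Theorem 7).
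- Consider any family of Gaussian proposals whose covariance does not depend on the state and whose mean depends on the state and on the gradient there. If a scheme with the above budget reliably returns an inverse polynomial rate, then it returns a rate $O(\log d/d)$ on every target whose Hessian bounds hold with a fixed margin (Theorem 9).

The closest earlier results concern the spectral gap. For fixed $\kappa$ and each step size, Lee et al. (2021) construct a Gaussian target on which MALA has gap $O(\sqrt{\log d/d})$, and a non-Gaussian one with gap $O(\log d/d)$. Related examples appear in Chewi et al. (2021), Wu et al. (2022) and Qin (2026). The scale $d^{-1/2}$ goes back to Christensen et al. (2005). These results concern particular targets. They do not say whether other targets allow better rates, or whether a scheme that inspects the target can find a good step size when one exists.

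We borrow three ideas. States with low acceptance probability obstruct convergence (Roberts and Tweedie, 1996). MALA can be compared with the Langevin diffusion through Girsanov's theorem (Chewi et al., 2021). A perturbation can be hidden in one of exponentially many places, as in lower bounds for non-log-concave sampling (see He and Zhang, 2025).

The paper is organized as follows. Section 2 contains preliminaries. Section 3 bounds $\Gamma$ for general proposals, and Section 4 applies these bounds to MALA. Section 5 proves the lower bounds for tuning schemes. Section 6 gives an illustrative example.

## 2 Preliminaries

### 2.1 Notation

Fix $\kappa>1$ and $\varepsilon\in(0,1)$. Unless stated otherwise, the positive constants $c,C,c_0,c_1$ depend only on $\kappa$ and $\varepsilon$. Throughout, $d$ is assumed large enough in terms of the fixed parameters.

Let $\mathcal V$ be the set of smooth functions $V:\mathbb R^d\to\mathbb R$ with
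$$V(0)=0,\qquad\nabla V(0)=0,\qquad\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}.$$
The target is $\pi\propto e^{-V}$ with $V\in\mathcal V$. We use the same symbol for a measure and its Lebesgue density. We write $R(\cdot\,\|\,\cdot)$ for relative entropy, $B(x,t)$ for a Euclidean ball, and $Z$ for a standard Gaussian vector. Norms and inner products of functions, and norms of operators, refer to $L^2(\pi)$.

Let $X\sim\pi$ and let $v$ be a unit vector. Integration by parts gives
$$\mathbb E\nabla V(X)=0,\quad\mathbb E(v\cdot\nabla V(X))^2\le\kappa,\quad\mathbb E|X|^2\le d,\quad\mathbb E|X|^4\le d(d+2).$$
Strong log-concavity gives $\operatorname{Var}(v\cdot X)\le1$ and $\mathbb P(|X|>\sqrt d+t)\le e^{-t^2/2}$. The density $\pi$ is at most the maximum of the density of $\mathcal N(0,\kappa^{-1}\mathrm{Id})$, so
$$\pi(B(x,t))\le(e\kappa t^2/d)^{d/2}\qquad\text{for all }x\text{ and }t.\tag{1}$$

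### 2.2 The Metropolis-Hastings algorithm

For a positive proposal density $J(y|x)$, the MH kernel is
$$K(x,dy)=a(x,y)\,dy+(1-\alpha(x))\,\delta_x(dy),$$
where
$$a(x,y)=\min\Big\{J(y|x),\frac{\pi(y)J(x|y)}{\pi(x)}\Big\},\qquad\alpha(x)=\int a(x,y)\,dy.$$
The worst-case acceptance probability is $\alpha_*=\inf_x\alpha(x)$. We write $\pi J(y)=\int J(y|x)\,\pi(dx)$. The Dirichlet form and the spectral gap are
$$\mathcal E(f)=\frac12\iint(f(x)-f(y))^2a(x,y)\,dy\,\pi(dx),\qquad\operatorname{Gap}=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.$$
MALA with step size $h>0$ uses $J(\cdot|x)=\mathcal N(x-h\nabla V(x),2h\,\mathrm{Id})$.

### 2.3 The large deviation tuning objective

The rate function of Milinanni and Nyquist (2024a) is
$$I(\mu)=\inf_\gamma R(\gamma\,\|\,\mu\otimes K),\tag{2}$$
where $\gamma$ ranges over the couplings of $\mu$ with itself. We call
$$\Gamma=\inf\{I(\mu):\operatorname{dist}_{LP}(\mu,\pi)\ge\varepsilon\}$$
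the *rate* of the algorithm. By Proposition 2 of Milinanni (2024), this is the quantity maximized in Algorithm 2 of that paper. When the large deviation principle holds, it governs the probability that the empirical measure lies outside the ball. Our proofs use only formula (2).

For MALA we write $\Gamma_V(h)$ for the rate, and $\Gamma_V^*=\sup_{h>0}\Gamma_V(h)$.

### 2.4 The Langevin semigroup

Let $(P_s)$ be the semigroup of $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$. For $s>0$, the operator $P_s$ is self-adjoint and positive semidefinite, and it has a positive transition density. Its norm on functions of mean zero is at most $e^{-s}$.

We use two further consequences of $\nabla^2V\succeq\mathrm{Id}$ (Bakry et al., 2014, Chapter 5). The first is hypercontractivity,
$$\|P_sf\|_{L^q(\pi)}\le\|f\|\qquad\text{for }1\le q\le1+e^{2s}.\tag{3}$$
The second is local hypercontractivity (see also Bakry et al., 2012), in the form
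$$\big(P_s(|P_sf|^3)(x)\big)^{2/3}\le P_{2s}(f^2)(x)\qquad\text{for all }x.\tag{4}$$

## 3 Upper and lower bounds for the tuning objective

In this section $J$ is an arbitrary positive proposal density.

### 3.1 Lower bound from the variational formula for the relative entropy

The following argument extends the Dirichlet form bound in Section 4.3 of Milinanni (2024), in linearized form, to unbounded densities and singular measures.

**Proposition 1** (Lower bound by the spectral gap). *We have $\Gamma\ge\varepsilon^2\min\{\operatorname{Gap},\alpha_*\}$.*

*Proof.* Let $u$ be measurable and bounded away from $0$ and $\infty$. The function $\log u(y)-\log u(x)$ has integral zero under every $\gamma$ in (2). The variational formula for relative entropy therefore gives
$$I(\mu)\ge-\log\int\frac{Ku}u\,d\mu\ge\iint\Big(1-\frac{u(y)}{u(x)}\Big)a(x,y)\,dy\,\mu(dx).$$

Write $\mu=\phi\pi+\mu_s$, where $\mu_s$ is carried by a Lebesgue null set. Take $u=u_n:=(\sqrt\phi\wedge n)\vee n^{-1}$ off this set. On the set, let $u$ be a constant, and send this constant to infinity. By the symmetry of $\pi(x)a(x,y)$,
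$$I(\mu)\ge\int\alpha\,d\mu_s+\frac12\iint\Big(\frac{\phi(x)}{u_n(x)}-\frac{\phi(y)}{u_n(y)}\Big)(u_n(x)-u_n(y))\,a(x,y)\,dy\,\pi(dx).$$
Both $\phi/u_n$ and $u_n$ are nondecreasing functions of $\phi$, so the integrand is nonnegative. Fatou's lemma yields
$$I(\mu)\ge\alpha_*\mu_s(\mathbb R^d)+\mathcal E(\sqrt\phi)\ge\min\{\operatorname{Gap},\alpha_*\}\Big(1-\Big(\int\sqrt\phi\,d\pi\Big)^2\Big).$$
By Le Cam's inequality, the last factor is at least the squared total variation distance between $\mu$ and $\pi$. That distance is at least $\operatorname{dist}_{LP}(\mu,\pi)$. ∎

### 3.2 Upper bounds from the relative entropy representation

**Proposition 2** (Upper bound by the acceptance probability). *If $\alpha(x)\le1/2$, then $\Gamma\le2\alpha(x)$.*

*Proof.* By (1), $\operatorname{dist}_{LP}(\delta_x,\pi)\ge\varepsilon$. By (2), $I(\delta_x)=-\log(1-\alpha(x))\le2\alpha(x)$. ∎

**Proposition 3** (Upper bound by the jump size). *There is $c_1>0$ such that the following holds. If $v$ is a unit vector and $f_v(x)=v\cdot x$ satisfies $\mathcal E(f_v)\le c_1$, then $\Gamma\le\mathcal E(f_v)/c_1$.*

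*Proof.* Put $\zeta=f_v-\int f_v\,d\pi$ and $b=1+2/\sqrt{1-\varepsilon}$. Chebyshev's inequality gives $\pi(\zeta\ge b-1)<1-\varepsilon$. Hence every probability measure supported in $\{\zeta\ge b\}$ is at distance at least $\varepsilon$ from $\pi$.

The translate of $\pi$ by $(b+3)v$ gives mass at least $3/4$ to $\{\zeta\ge b+1\}$. Its relative entropy with respect to $\pi$ is at most $\kappa(b+3)^2/2$. By the data processing inequality,
$$\tfrac34\log\frac1{\pi(\zeta\ge b+1)}\le\tfrac12\kappa(b+3)^2+\log2.$$
Thus $\pi(\zeta\ge b+1)\ge2c_1$ for a suitable $c_1$.

Let $g=(\zeta-b)_+\wedge1$. Then $\mathcal E(g)\le\mathcal E(f_v)\le c_1$, and
$$w:=\langle g,Kg\rangle=\|g\|^2-\mathcal E(g)\ge c_1.$$
The probability measure $\gamma=w^{-1}g(x)g(y)\,\pi(dx)K(x,dy)$ is symmetric. Its marginal $\mu=w^{-1}g\,(Kg)\,\pi$ is supported in $\{\zeta\ge b\}$. Its density with respect to $\mu\otimes K$ is $g(y)/Kg(x)$. Therefore
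$$\Gamma\le\int\log\frac g{Kg}\,d\mu\le\int\frac g{Kg}\,d\mu-1\le\frac{\|g\|^2}w-1=\frac{\mathcal E(g)}w.\qquad∎$$

## 4 The tuning objective of MALA

### 4.1 Bounds for the worst-case acceptance probability

We first show that every target in $\mathcal V$ has states at which large steps are almost always rejected. The idea is that one unadjusted Langevin step from $\pi$ removes mass from the region around the mode.

**Proposition 4** (Upper bound for every target). *For every $V\in\mathcal V$ and $h>0$, MALA satisfies*
$$\alpha_*\le\Big(1+\frac{\min\{h,h^2\}}{20\kappa^2}\Big)^{-d/2}.$$

*Proof.* Let $X\sim\pi$, $Y=X-h\nabla V(X)+\sqrt{2h}\,Z$ and $M(\theta)=\mathbb Ee^{-\theta|X|^2/2}$. The definition of $a$ gives $\alpha(y)\le\pi J(y)/\pi(y)$, and $\pi J$ is the density of $Y$. Hence
$$\alpha_*M(\theta)\le\mathbb Ee^{-\theta|Y|^2/2}.\tag{5}$$

Choose
$$t=\frac1{8\kappa\max\{1,h\}},\qquad s=th\le\frac{\min\{1,h\}}8,\qquad\theta=\frac t{1-2s}\le\frac16.$$
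Integrating out $Z$,
$$\mathbb Ee^{-\theta|Y|^2/2}=(1-2s)^{d/2}\,\mathbb Ee^{-t|X-h\nabla V(X)|^2/2}.$$
The Hessian bounds give $|\nabla V(x)|\ge|x|$ and
$$V((1-s)x)\le V(x)-s\,x\cdot\nabla V(x)+\tfrac12\kappa s^2|x|^2.$$
Since $\kappa t\le1/8$, it follows that
$$V(x)+\tfrac t2|x-h\nabla V(x)|^2\ge V((1-s)x)+\tfrac t2\big(1+\tfrac78h^2\big)|x|^2.$$

Change variables from $x$ to $(1-s)x$, and put $\lambda=(1-2s)/(1-s)^2$. We obtain
$$\mathbb Ee^{-\theta|Y|^2/2}\le\lambda^{d/2}M\big(\theta\lambda(1+\tfrac78h^2)\big)\le M\big(\theta(1+\tfrac12h^2)\big),\tag{6}$$
because $1-\min\{1,h\}^2/49\le\lambda\le1$ and $M$ is decreasing.

Under the measure proportional to $e^{-V(x)-\vartheta|x|^2/2}$, integration by parts gives
$$d=\mathbb E[X\cdot(\nabla V(X)+\vartheta X)]\le(\kappa+\vartheta)\,\mathbb E|X|^2.$$
Thus $(\log M)'(\vartheta)\le-d/(2(\kappa+\vartheta))$. With (5) and (6), this yields
$$\alpha_*\le\Big(1+\frac{\theta h^2}{2(\kappa+\theta)}\Big)^{-d/2}.$$
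Finally, $\theta h^2\ge\min\{h,h^2\}/(8\kappa)$ and $\kappa+\theta\le7\kappa/6$. ∎

Lower bounds of the next kind are known; see, for example, Liu and Tong (2026). We include a short proof.

**Proposition 5** (Lower bounds). *If $h\le1/\kappa$, then $\alpha_*\ge e^{-\kappa hd/2}$. If $V(x)=|x|^2/2$ and $h\le1$, then $\alpha_*\ge e^{-(h+h^2d)/2}$.*

*Proof.* Write $\xi=\sqrt{2h}\,Z$, $y=x-h\nabla V(x)+\xi$ and $\Delta=\nabla V(y)-\nabla V(x)$. Expanding the squares, the logarithm of $\pi(y)J(x|y)/(\pi(x)J(y|x))$ is
$$\Lambda=\big[V(x)-V(y)-\nabla V(y)\cdot(x-y)\big]-\tfrac12\,\xi\cdot\Delta-\tfrac h4|\Delta|^2.$$
By convexity and smoothness, the bracket is at least $|\Delta|^2/(2\kappa)$. For $h\le1/\kappa$ we get
$$\Lambda\ge\frac{|\Delta|^2}{4\kappa}-\frac{|\xi||\Delta|}2\ge-\frac{\kappa h}2|Z|^2.\tag{7}$$
Since $\alpha(x)=\mathbb E\min\{1,e^\Lambda\}$, Jensen's inequality gives the first claim.

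In the Gaussian case $\Lambda=\frac h4(|x|^2-|y|^2)$. If $Z_1$ is the component of $Z$ along $x$, then
$$|y|^2-|x|^2\le-h|x|^2+2\sqrt{2h}\,|x||Z_1|+2h|Z|^2\le2Z_1^2+2h|Z|^2.$$
Jensen's inequality gives the second claim. ∎

### 4.2 Spectral gap lower bound by comparison with the diffusion

Small steps and frequent rejections both slow the chain down. The next result shows that, in the relevant range of step sizes, these two effects do not multiply. The reason is that the rejections are almost orthogonal to the slow modes of the diffusion.

**Proposition 6.** *There is $c_0>0$ such that*
$$\operatorname{Gap}\ge e^{-2}\min\{h,\alpha_*\}-d^{-10}$$
*holds for MALA in each of the following cases:*

*(i) $V\in\mathcal V$ and $1/d\le h\le c_0/\sqrt{d\log d}$;*

*(ii) $V(x)=|x|^2/2$ and $1/d\le h\le\sqrt{\log d/d}$.*

*Proof.* Put $\eta=d^{-130}$ and $T=\{x:|x|>d^{5/8}\}$. Let $P=P_s$, where $s=h$ in case (i) and $e^{-2s}=1-2h$ in case (ii). In both cases $s\ge h$. Let $k(x,y)$ be the transition density of $P$, and let $A$ be the operator with kernel $a(x,y)$.

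*Step 1: the proposal is close to the diffusion.* We claim that, for $x\notin T$,
$$\int\big(k(x,y)-eJ(y|x)\big)_+dy\le\eta,\qquad\int\big(J(y|x)-e\,k(x,y)\big)_+dy\le\eta.\tag{8}$$

In case (i), consider two processes on $[0,h]$ started at $x$: the Langevin diffusion, and the process whose drift is frozen at $-\nabla V(x)$. Their endpoints have densities $k(x,\cdot)$ and $J(\cdot|x)$. By Girsanov's theorem, under either path law, its log-density with respect to the other has the form $M_h+\frac12\langle M\rangle_h$. Here $M$ is a continuous local martingale with
$$\langle M\rangle_h=\frac12\int_0^h|\nabla V(X_t)-\nabla V(x)|^2\,dt.$$

Under either law, Gronwall's inequality gives
$$\sup_{t\le h}|X_t-x|\le e^{\kappa h}\Big(\kappa h|x|+\sqrt2\sup_{t\le h}|B_t|\Big).$$
We have $h|x|\le\sqrt{hd}$. Doob's inequality, applied to $e^{|B_t|^2/(4h)}$, shows that $\sup_{t\le h}|B_t|^2\le8hd$ with probability at least $1-e^{-d}$. On this event $\langle M\rangle_h\le\tau:=Ch^2d\le1$.

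By the exponential martingale inequality, the log-density exceeds $1$ with probability at most $e^{-d}+e^{-1/(8\tau)}$. This is at most $\eta$ if $c_0$ is small. So the probability of any event under one law is at most $e$ times its probability under the other, plus $\eta$. Applying this to events about the endpoint proves (8).

In case (ii), both densities are Gaussian with covariance $2h\,\mathrm{Id}$, and their means differ by at most $h^2|x|$. The log-likelihood ratio has law $\mathcal N(\tau/2,\tau)$ with $\tau\le h^3d^{5/4}\le d^{-1/5}$. Again (8) follows.

*Step 2: the set $T$ is negligible.* Let $U(x)=e^{|x|^2/4}$. Since $|x-h\nabla V(x)|\le(1-h)|x|$, a Gaussian integral gives
$$AU(x)\le(1-h)^{-d/2}e^{(1-h)|x|^2/4}\le e^{hd-h|x|^2/4}\,U(x).$$
Using $(Af)^2\le AU\cdot A(f^2/U)$ and the symmetry of $A$,
$$\int_T(Af)^2\,d\pi\le e^{2hd-hd^{5/4}/4}\|f\|^2\le\eta\|f\|^2.\tag{9}$$

By (3), both $(Pf)^2$ and $P((Pf)^2)$ have $L^{1+h}(\pi)$ norm at most $\|f\|^2$. Also $\pi(T)^{h/(1+h)}\le e^{-cd^{1/4}}\le\eta$. Hölder's inequality gives
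$$\int_T(Pf)^2\,d\pi\le\eta\|f\|^2,\qquad\int_TP\big((Pf)^2\big)\,d\pi\le\eta\|f\|^2.\tag{10}$$

*Step 3: a comparison kernel.* Define
$$b(x,y)=\begin{cases}\big(1-eJ(y|x)/k(x,y)\big)_+,&x\notin T,\\1,&x\in T,\end{cases}\qquad\bar b(x,y)=\max\{b(x,y),b(y,x)\},$$
and
$$a'(x,y)=(1-\bar b(x,y))\,k(x,y)+\mathbf 1\{x\in T\text{ or }y\in T\}\,a(x,y).$$
Then $\pi(x)a'(x,y)$ is symmetric. If $x,y\notin T$, reversibility of $P$ shows that $a'=\min\{k,ea\}$. Otherwise $a'=a$. In particular $a'\le ea$.

Let $A'$ be the operator with kernel $a'$, and let $\alpha'(x)=\int a'(x,y)\,dy$. For $x\notin T$ we have $ea'\ge a-(J-ek)_+$, and for $x\in T$ we have $\alpha'(x)=\alpha(x)$. By (8),
$$\alpha'\ge(\alpha_*-\eta)/e.\tag{11}$$

For $x\notin T$, (8) gives $\int b(x,y)k(x,y)\,dy\le\eta$. By the Cauchy-Schwarz inequality off $T$ and (10) on $T$, the operator with kernel $bk$ has norm at most $\sqrt{2\eta}$. Its adjoint has kernel $b(y,x)k(x,y)$. Together with (9), this gives
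$$\|P-A'\|\le2\sqrt{2\eta}+2\sqrt\eta\le5\sqrt\eta.\tag{12}$$

*Step 4: near orthogonality.* Let $\rho=(1-\alpha')_+$, viewed as a multiplication operator. Since $\rho(x)\le\int\bar b(x,y)k(x,y)\,dy$, reversibility gives
$$\int\rho\,(Pf)^2\,d\pi\le\iint b(x,y)\big[Pf(x)^2+Pf(y)^2\big]k(x,y)\,dy\,\pi(dx).$$
By (10), the part with $x\in T$ is at most $2\eta\|f\|^2$. For $x\notin T$, Hölder's inequality and (4) bound the inner integral by
$$\eta\,Pf(x)^2+\eta^{1/3}P_{2s}(f^2)(x).$$
As $0\le\rho\le1$, we conclude that $\|\rho P\|\le2\eta^{1/6}$.

Positive semidefinite operators $S_1,S_2$ satisfy
$$\|S_1+S_2\|\le\max\{\|S_1\|,\|S_2\|\}+\|S_1S_2\|^{1/2}$$
(Davidson and Power, 1986). Indeed, $S_1+S_2$ has the same norm as the block operator $(S_i^{1/2}S_j^{1/2})_{i,j}$, and $\|S_1^{1/2}S_2^{1/2}\|^2$ is the spectral radius of $S_1S_2$.

Apply this to $\rho$ and $P^\circ f=Pf-\int f\,d\pi$. Here $\|P^\circ\|\le e^{-h}\le1-h/e$ and $\|\rho P^\circ\|\le\|\rho P\|$. With (11),
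$$\|\rho+P^\circ\|\le1-e^{-1}\min\{h,\alpha_*\}+3\eta^{1/12}.$$
If $f$ has mean zero and norm one, then $a'\le ea$ and (12) give
$$e\,\mathcal E(f)\ge\int\alpha'f^2\,d\pi-\langle f,A'f\rangle\ge1-\|\rho+P^\circ\|-5\sqrt\eta\ge e^{-1}\min\{h,\alpha_*\}-8\eta^{1/12}.$$
Since $8\eta^{1/12}\le d^{-10}$, the proof is complete. ∎

### 4.3 The rate of MALA

We now gather these bounds.

**Theorem 7.** *For every $V\in\mathcal V$ and $h>0$,*
$$\Gamma_V(h)\le C\min\{h,\alpha_*\}.$$
*If $1/d\le h\le c_0/\sqrt{d\log d}$, then also*
$$\Gamma_V(h)\ge c\min\{h,\alpha_*\}-d^{-10}.$$

*Proof.* The lower bound follows from Propositions 1 and 6.

For the upper bound, note that $\mathcal E(f_v)\le h+\kappa h^2/2$. Proposition 3 gives $\Gamma_V(h)\le Ch$ for $h\le h_1$, where $h_1<1/2$ is a small constant. For $h>h_1$, Proposition 4 gives $\alpha_*<h_1$. In either case, if $\alpha_*<h$, then $\alpha_*<1/2$ and Proposition 2 applies. ∎

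**Corollary 1** (Range of the optimal rate). *Let $h_0=\log d/(\kappa d)$. For every $V\in\mathcal V$,*
$$c\,\frac{\log d}d\le\Gamma_V(h_0)\le\Gamma_V^*\le C\sqrt{\frac{\log d}d}.$$
*If $V(x)=m|x|^2/2$ with $1\le m\le\kappa$, then $\Gamma_V^*\ge c\sqrt{\log d/d}$.*

*Proof.* At step size $h_0$, Proposition 5 gives $\alpha_*\ge d^{-1/2}\ge h_0$. For $h\ge7\kappa\sqrt{\log d/d}$, Proposition 4 gives $\alpha_*\le1/d$. The first claim now follows from Theorem 7.

In the Gaussian case, the map $x\mapsto\sqrt m\,x$ turns the chain into MALA for the standard Gaussian with step size $mh$. This changes neither $\operatorname{Gap}$ nor $\alpha_*$. Take $mh=\sqrt{\log d/(2d)}$. Proposition 5 gives $\alpha_*\ge d^{-1/4}/2$, and Propositions 6(ii) and 1 give the second claim. ∎

**Remark 1.** For a step size of the classical order $d^{-1/3}$ (Roberts and Rosenthal, 1998), Proposition 4 and Theorem 7 give $\Gamma_V(h)\le\exp(-\Omega(d^{1/3}))$ on every target in $\mathcal V$.

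## 5 Tuning Metropolis-Hastings algorithms with limited information

We consider a family of proposals, indexed by a hyperparameter $p$, of the form
$$J_p(\cdot|x)=\mathcal N\big(F_p(x,\nabla V(x)),\Sigma_p\big).\tag{13}$$
The maps $F_p$ and the positive definite matrices $\Sigma_p$ are arbitrary. This covers MALA, preconditioned MALA, and the Gaussian random walk, autoregressive and independence samplers. We write $\Gamma_V(p)$ for the rate.

A *tuning scheme with budget $N$* is a randomized procedure that makes at most $N$ adaptive queries and returns a hyperparameter $\hat p$. A query returns either $V$ and all its derivatives at a chosen point, or an independent exact sample from $\pi$. Computation between queries is unrestricted. All maps involved are assumed measurable.

### 5.1 Targets with hidden wells

Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ near the origin and is supported in the open unit ball. We choose it so that its Hessian has operator norm at most a universal constant $C_\chi$. Given a depth $D>0$ and disjoint balls $B(z_i,\varrho)$, $i=1,\dots,n$, with union $W$, put
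$$V_z(x)=V(x)-D\sum_{i=1}^n\chi\Big(\frac{x-z_i}\varrho\Big).$$
The Hessians of $V_z$ and $V$ differ by at most $C_\chi D/\varrho^2$.

**Proposition 8** (Acceptance probability in a well). *Let $J$ be a proposal (13) for the potential $V$. Let $\alpha_z$ be the acceptance probability of the algorithm with the same hyperparameter and potential $V_z$. Then*
$$\alpha_z(z_i)\le J(W|z_i)+e^{-D}\,\frac{\pi J(z_i)}{\pi(z_i)}.$$

*Proof.* The gradients of $V$ and $V_z$ agree at $z_i$ and outside $W$, so the proposals from these points agree. Moves into $W$ contribute at most $J(W|z_i)$. For $y\notin W$, the ratio of the new target densities at $y$ and $z_i$ is $e^{-D}\pi(y)/\pi(z_i)$. The density of accepted moves to $y$ is therefore at most $e^{-D}\pi(y)J(z_i|y)/\pi(z_i)$. Integrate over $y$. ∎

A scheme cannot rule out such wells, so it must protect against them even when there are none.

**Theorem 9.** *Fix $\beta\ge1$ and $\sigma>0$. Suppose that a tuning scheme for a family (13) has budget $N\le d^{d/3}$ and satisfies*
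$$\mathbb P\big(\Gamma_V(\hat p)\ge d^{-\beta}\big)\ge q\qquad\text{for all }V\in\mathcal V.$$
*Then, for every $V\in\mathcal V$ with $(1+\sigma)\mathrm{Id}\preceq\nabla^2V\preceq(\kappa-\sigma)\mathrm{Id}$,*
$$\mathbb P\Big(\Gamma_V(\hat p)\le C\,\frac{\log d}d\Big)\ge q-\frac1d.$$
*Here $C$ and the required size of $d$ depend only on $\kappa,\varepsilon,\beta,\sigma$.*

*Proof.* Fix such a $V$. Take $n=d^4$, $D=(\beta+4)\log d$ and $\varrho^2=C_\chi D/\sigma$. Draw $z_1,\dots,z_n$ independently from $\pi$. By (1),
$$\omega:=\sup_x\pi(B(x,2\varrho))\le(C\log d/d)^{d/2}.$$
Thus $d^{d/3}\omega$ is smaller than any power of $1/d$.

*Step 1: the scheme does not see the wells.* Except with probability $n^2\omega$, the balls are disjoint and avoid the origin. In that case $V_z\in\mathcal V$. Its target $\pi_z$ satisfies $\pi_z\ge\pi/(1+ne^D\omega)$, so it is within $ne^D\omega$ of $\pi$ in total variation.

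Run the scheme on $V$ and on $V_z$ with the same internal randomness and with maximally coupled samples. The run on $V$ is independent of the centers. Each of its evaluation points therefore lies in $W$ with probability at most $n\omega$. The two runs return the same $\hat p$, except with additional probability $Nn(1+e^D)\omega$.

*Step 2: the selected proposal must make short moves.* Let $\hat p$ be the output on $V$, and let $J$ be the corresponding proposal for $V$. Define
$$S=\{x:J(B(x,\varrho)|x)\le d^{-\beta-1}\},\qquad S'=S\cap\{\pi J/\pi\le d^3\}.$$
These sets are independent of the centers. If $\pi(S)\ge d^{-2}$, then $\pi(S')\ge d^{-3}$ by Markov's inequality. In that case some $z_i$ lies in $S'$, except with probability $e^{-d}$.

The sum $\sum_{i\ne j}J(B(z_j,\varrho)|z_i)$ has expectation at most $n^2\omega$. It is therefore at most $d^{-\beta-1}$, except with probability $n^2d^{\beta+1}\omega$.

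All the exceptional events so far have total probability at most $1/d$. Outside them, $\pi(S)\ge d^{-2}$ implies $\alpha_z(z_i)\le3d^{-\beta-1}$ for some $i$, by Proposition 8. Proposition 2 then gives $\Gamma_{V_z}(\hat p)<d^{-\beta}$. The hypothesis, applied to $V_z$ and averaged over the centers, thus yields
$$\mathbb P\big(\pi(S)<d^{-2}\big)\ge q-1/d.$$

*Step 3: short moves give a low rate.* Assume $\pi(S)<d^{-2}$. Let $x\notin S$, and let $\xi\sim\mathcal N(u,\Sigma)$ be the displacement proposed from $x$. Then $\mathbb Ee^{-|\xi|^2/2}\ge e^{-\varrho^2/2}d^{-\beta-1}$. Evaluating this Gaussian integral gives
$$\log\det(\mathrm{Id}+\Sigma)+u\cdot(\mathrm{Id}+\Sigma)^{-1}u\le\ell:=\varrho^2+2(\beta+1)\log d.$$

Let $H$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at most $1$. This subspace does not depend on $x$. The display shows that $\dim H\ge d-\ell/\log2\ge d/2$. It also shows that the projection of $\xi$ on $H$ has second moment at most $2\ell$.

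Let $(X_0,X_1)$ be one step of the stationary chain. Summing over an orthonormal basis $(v_j)$ of $H$,
$$2\sum_j\mathcal E(f_{v_j})\le2\ell+\pi(S)^{1/2}\big(\mathbb E|X_1-X_0|^4\big)^{1/2}\le2\ell+8.$$
Hence $\mathcal E(f_{v_j})\le C\log d/d$ for some $j$. Proposition 3 completes the proof. ∎

### 5.2 The optimal guarantee for MALA

A scheme for MALA has *loss at most $L$* if
$$\mathbb P\big(\Gamma_V(\hat h)\ge\Gamma_V^*/L\big)\ge2/3\qquad\text{for all }V\in\mathcal V.$$
Let $L_d(N)$ be the infimum of such $L$ over all schemes with budget $N$.

**Theorem 10.** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. For all large $d$ and all $0\le N\le d^{d/3}$,*
$$c\sqrt{\frac d{\log d}}\le L_d(N)\le C\sqrt{\frac d{\log d}}.$$
*The upper bound is achieved by returning $h_0=\log d/(\kappa d)$ without making any query.*

*Proof.* The upper bound follows from Corollary 1.

For the lower bound, take a scheme with loss at most $L$. We may assume $L\le\sqrt d$. By Corollary 1, the scheme satisfies the hypothesis of Theorem 9 with $\beta=2$ and $q=2/3$.

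Apply that theorem to $V(x)=m|x|^2/2$, with $m=(1+\kappa)/2$ and $\sigma=(\kappa-1)/2$. The events
$$\Gamma_V(\hat h)\le C\log d/d\qquad\text{and}\qquad\Gamma_V(\hat h)\ge\Gamma_V^*/L$$
have probabilities at least $2/3-1/d$ and $2/3$, so they intersect. For this target $\Gamma_V^*\ge c\sqrt{\log d/d}$, and hence $L\ge c\sqrt{d/\log d}$. ∎

**Remark 2** (The budget). Theorem 9 is false if $d^{d/3}$ is replaced by $d^{13d}$. To see this, consider MALA with $h=c_0/\sqrt{d\log d}$.

For $|x|\ge d^2$ we have $\alpha(x)\ge1/2$. Indeed, $\Lambda\ge0$ in (7) whenever $|\Delta|\ge2\kappa|\xi|$, and $|\Delta|\ge h|x|-|\xi|$. For $|x|\le d^2$ and $|Z|\le d$, the values of $V$ and $\nabla V$ on a grid of mesh $d^{-10}$ in $B(0,2d^2)$ determine $\Lambda$ up to $o(1)$. So $d^{13d}$ queries determine $\min\{\alpha_*,1/2\}$ up to $o(1)$.

Return $h$ if this estimate exceeds $1/4$, and $h_0$ otherwise. By Theorem 7 and Proposition 5, the rate is at least $c\log d/d$ on every target. On the isotropic Gaussians it is at least $c/\sqrt{d\log d}$.

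**Remark 3** (Test measures). The practical schemes of Milinanni (2024) evaluate lower bounds at test measures $\mu$. The bound in Section 4.3 of that paper is $-\log(1-\mathcal E(\sqrt{d\mu/d\pi}))$, and it is also insensitive to the wells.

Fix $\mu$ and $p$. Pairs of points outside $W$ contribute equally to this Dirichlet form under $V$ and $V_z$. In both cases the remaining pairs contribute at most $\mu(W)+\int J(W|x)\,\mu(dx)$. With the random centers used above, this has expectation at most $2n\omega$.

**Remark 4** (Scope). Our results concern the large deviation objective. The wells have very small probability and need not affect a typical run of moderate length. We have not tracked the dependence on $\kappa$ or $\varepsilon$. The family (13) does not include Hamiltonian Monte Carlo with several leapfrog steps. Nor does it include MALA with a step size redrawn at every iteration, which is studied by Qin (2026).

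## 6 An illustrative example: a Gaussian target with one well

We end with two explicit targets at opposite ends of the range in Corollary 1. Let $m=(1+\kappa)/2$, $D=2\log d$ and $\varrho^2=2C_\chi D/(\kappa-1)$. Define
$$V_0(x)=\frac m2|x|^2,\qquad V_1(x)=V_0(x)+D\big(1-\chi(x/\varrho)\big).$$
Both potentials belong to $\mathcal V$. By (1), the total variation distance between their targets is at most $d^2(C\log d/d)^{d/2}$.

For $V_0$, the measure $\pi J$ is centered Gaussian with covariance $m^{-1}(1+m^2h^2)\mathrm{Id}$, so $\pi J(0)\le\pi(0)$. Apply Proposition 8 with a single well at the origin. For $h\ge2\varrho^2/d$, the acceptance probability of MALA for $V_1$ at the origin is at most
$$\mathbb P(\sqrt{2h}\,|Z|\le\varrho)+e^{-D}\le(e/4)^{d/2}+d^{-2}.$$
For smaller $h$, Theorem 7 bounds the rate by $Ch\le C\log d/d$. Theorem 7 and Corollary 1 therefore give
$$\Gamma_{V_0}^*\asymp\sqrt{\frac{\log d}d},\qquad\Gamma_{V_1}^*\asymp\frac{\log d}d.$$
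Thus a super-exponentially small change of the target, within the class $\mathcal V$, changes the optimal rate by the full factor in Theorem 10.

## References

Bakry, D., Bolley, F., Gentil, I. (2012). Dimension dependent hypercontractivity for Gaussian kernels. *Probab. Theory Relat. Fields* 154.

Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bierkens, J., Nyquist, P., Schlottke, M.C. (2021). Large deviations for the empirical measure of the zig-zag process. *Ann. Appl. Probab.* 31.

Chewi, S., Lu, C., Ahn, K., Cheng, X., Le Gouic, T., Rigollet, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *Conference on Learning Theory*.

Christensen, O.F., Roberts, G.O., Rosenthal, J.S. (2005). Scaling limits for the transient phase of local Metropolis-Hastings algorithms. *J. R. Stat. Soc. B* 67.

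Davidson, K.R., Power, S.C. (1986). Best approximation in C*-algebras. *J. Reine Angew. Math.* 368.

Dupuis, P., Liu, Y., Plattner, N., Doll, J.D. (2012). On the infinite swapping limit for parallel tempering. *Multiscale Model. Simul.* 10.

He, Y., Zhang, C. (2025). On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.

Lee, Y.T., Shen, R., Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. *Advances in Neural Information Processing Systems* 34.

Liu, S., Tong, X.T. (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.

Milinanni, F. (2024). Large deviation-based tuning schemes for Metropolis-Hastings algorithms. arXiv:2409.20337.

Milinanni, F., Nyquist, P. (2024a). A large deviation principle for the empirical measures of Metropolis-Hastings chains. *Stochastic Process. Appl.* 170. arXiv:2304.02775.

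Milinanni, F., Nyquist, P. (2024b). Large deviations for Independent Metropolis Hastings and Metropolis-adjusted Langevin algorithm. arXiv:2403.08691.

Qin, Q. (2026). A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.

Roberts, G.O., Rosenthal, J.S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60.

Roberts, G.O., Tweedie, R.L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* 83.

Wu, K., Schmidler, S., Chen, Y. (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *J. Mach. Learn. Res.* 23.
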